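# A short proof of the marker-sketching guarantee for linear mixed models

Claude

*Autonomous unpublished manuscript*

Marker sketching replaces the genotype matrix of a linear mixed model (LMM) by a few random combinations of its columns. Burch et al. (2024) showed that a binary hypothesis test can be carried out in the sketched model with an arbitrarily small increase in error. Their sketch dimension is linear in the number of individuals $n$, and this dependence is tight. We give short proofs of both statements, as described in their main text. For a Gaussian sketch and any two fixed parameter values, $O(n/\epsilon+\log(2/\delta)/\epsilon^2)$ columns ensure, with probability at least $1-\delta$, that the optimal error in the sketched model exceeds that in the original model by at most $\epsilon$. The proof consists of one elementary density estimate and Hoeffding's lemma. We also determine the worst-case dependence on $n$ when the phenotype follows the original model and the test sees the genotypes only through a sketch drawn independently of them.

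---

LMMs are a standard tool for association studies in structured populations (Yang et al. 2014). They describe the covariance of a trait through the genetic relationship matrix (GRM), which is costly to form when there are many markers. Random projections reduce the size of this computation. Tan et al. (2018) used them for parameter estimation, and Burch et al. (2024) used them for association testing in their method MaSk-LMM. The main theorem of the latter paper, Theorem 4 of its supplement, says that marker sketching preserves binary hypothesis tests. Its authors describe the proof as combining several results of Randomized Linear Algebra with information-theoretic and probabilistic inequalities.

A natural way to analyze an approximate Gaussian model is to bound its total variation distance from the exact model. Stephenson et al. (2022) do this for random Fourier features, and obtain a sufficient dimension of order $n^2\log n$. Our argument is closer to work showing that random projections resemble Gaussians or Gaussian scale mixtures (Diaconis and Freedman 1984; Dasgupta et al. 2006; Reeves 2017). Both of its ingredients have precedents. Estimates like our Lemma 1 follow from Diaconis and Freedman (1987), and Li and Woodruff (2021) prove a related result for general products of Gaussian matrices. The concentration step is Hoeffding's (1963) averaging argument for U-statistics, with rotations in place of permutations.

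Our aim is to show that these two ideas prove the guarantee in less than a page. We work from the statement in the main text of Burch et al. and from the sketch in their Algorithm 1. **Their Supplemental Section 2 was not available to us.** The precise formulation below is therefore ours, we have not compared constants, and our comparison of the proofs rests on their description. Because their statement admits two readings, we treat both.

## Results

Let $Z$ be the $n\times m$ genotype matrix, let $r\le n$ be its rank, and let $S$ be an $m\times s$ sketching matrix. (Burch et al. write $\mathbf S_2$ and $s_2$.) The sketched model is the LMM with $ZS$ in place of $Z$. Definitions appear in Methods, and formal statements and proofs appear in the Supplemental Material.

### Theoretical guarantees

Fix two parameter values and any test between them. Theorem 1 considers a Gaussian sketch with

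$$
s\ \ge\ \max\left\{2+\frac{2r}{\epsilon},\ \frac{2}{\epsilon^2}\log\frac2\delta\right\}. \tag{1}
$$

With probability at least $1-\delta$, passing to the sketched model increases each of the test's two error probabilities by at most $\epsilon$. Consequently, the likelihood ratio test of the sketched model, which uses $Z$ only through $ZS$, has error in that model at most $\epsilon$ above the original optimum. The hypotheses may differ in the fixed effects and in both variance components, and nothing is assumed about the spectrum of $Z$.

The linear dependence is tight (Theorem 2). If $s=o(n)$, there are problems whose optimal error tends to zero in the original model and to $1/2$, the error of a coin toss, in the sketched model. This holds for every sketching matrix.

### Phenotypes from the original model

Above, errors after sketching are computed under the sketched model. On the second reading, the phenotype follows the original model and the analyst sees only the sketched genotypes. A linear dimension still suffices for fixed effects when the variance components are common and known. For general hypotheses, a quadratic dimension is necessary and sufficient (Table 1). Thus a linear guarantee for all pairs of hypotheses holds only on the first reading.

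**Table 1.** Sketch dimensions for excess error $\epsilon$ with probability $1-\delta$

| Law of the phenotype | Hypotheses | Sufficient (Gaussian sketch) | Insufficient (worst case) | Statement |
|---|---|---|---|---|
| Sketched | Any two | $O(n/\epsilon+\log(2/\delta)/\epsilon^2)$ | $o(n)$ | Theorems 1, 2 |
| Original | Same variance components | $O((n+\log(2/\delta))/\epsilon)$ | $n-2$ | Proposition 1 |
| Original | Any two | $O(n^2/(\epsilon^2\delta))$ | $o(n^2)$ | Proposition 2 |

The lower bounds are for fixed $\epsilon<1/2$ and $\delta<1$. The last two concern sketches drawn independently of $Z$.

## Discussion

The proof is short because it follows one number, the error probability of a fixed test. Rotational symmetry expresses this number as an average of empirical means, each formed from $s$ independent variables in $[0,1]$. Hoeffding's lemma controls its fluctuations, and the inequality $\exp(z)\ge1+z$ controls its bias. The sketched GRM is never compared with the exact one. In particular, Theorem 1 needs no subspace embedding, matrix concentration bound, determinant estimate or information inequality.

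The argument has limitations. It uses the Gaussian law of the sketch, so it does not cover sparse sketches. It concerns hypotheses fixed before the sketch is drawn. Like the theorem of Burch et al., it leaves sample sketching untreated.

## Methods

### Mixed-model association

The phenotype is

$$
y=X\beta+m^{-1/2}Zu+e,\qquad u\sim\mathcal N(0,\sigma_g^2I_m),\quad e\sim\mathcal N(0,\sigma_e^2I_n),
$$

where $X$ is the covariate matrix and $u,e$ are independent. The parameter is $\theta=(\beta,\sigma_g^2,\sigma_e^2)$, with $\sigma_g^2\ge0$ and $\sigma_e^2>0$. The law of $y$ is

$$
P_\theta=\mathcal N(X\beta,\ \sigma_g^2K+\sigma_e^2I_n),\qquad K=ZZ^\top/m.
$$

We assume $Z\neq0$, since otherwise sketching changes nothing.

### Marker sketching

A *Gaussian sketch* is a matrix $S\in\mathbb R^{m\times s}$ with independent $\mathcal N(0,1/s)$ entries. For any $m\times s$ matrix $S$, the sketched model is

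$$
P_\theta^S=\mathcal N(X\beta,\ \sigma_g^2K_S+\sigma_e^2I_n),\qquad K_S=ZSS^\top Z^\top/m.
$$

This is the covariance in Algorithm 1 of Burch et al., with $\tau=\sigma_e^2/\sigma_g^2$ and no sample sketching.

### Hypothesis tests

A *test* between $\theta_0$ and $\theta_1$ is a measurable function $\varphi:\mathbb R^n\to[0,1]$ giving the probability of choosing $\theta_1$. Write $P\varphi$ for its expectation under a law $P$. Its type I and type II errors are $P_{\theta_0}\varphi$ and $P_{\theta_1}(1-\varphi)$. Their average is $\operatorname{err}(\varphi)$, and the corresponding average in the sketched model is $\operatorname{err}_S(\varphi)$.

For densities $p_0,p_1$, the average error is minimized by the likelihood ratio test $\mathbf 1\{p_1>p_0\}$, and the minimum is $\frac12\int\min(p_0,p_1)$. We denote this test by $\varphi^*$ in the original model and by $\varphi_S^*$ in the sketched model.

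## Supplemental Material

### 1 The sketching guarantee

We use Hoeffding's lemma (Hoeffding 1963): if a random variable $\xi$ takes values in $[0,1]$, then $\mathbb E\exp(\lambda(\xi-\mathbb E\xi))\le\exp(\lambda^2/8)$ for every real $\lambda$.

**Lemma 1.** *Let $s\ge3$, and let $g\sim\mathcal N(0,I_r)$ and $T\sim\chi_s^2/s$ be independent. For every measurable $h:\mathbb R^r\to[0,1]$,*

$$
\left|\mathbb Eh(\sqrt T g)-\mathbb Eh(g)\right|\le\frac r{s-2}.
$$

*Proof.* The density of $\sqrt Tg$ divided by that of $g$ is

$$
L(x)=\mathbb E\exp\left(-\frac r2\log T-\frac{\|x\|^2}{2}\Big(\frac1T-1\Big)\right)\ \ge\ 1-\frac{\|x\|^2}{s-2}.
$$

The inequality uses $\exp(z)\ge1+z$, together with $\mathbb E\log T\le\log\mathbb ET=0$ and $\mathbb E[1/T]=s/(s-2)$. Since $0\le h\le1$ and $\mathbb E\|g\|^2=r$,

$$
\mathbb Eh(\sqrt Tg)=\mathbb E[h(g)L(g)]\ge\mathbb Eh(g)-\frac r{s-2}.
$$

Applying this to $1-h$ gives the other direction. ∎

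**Theorem 1.** *Let $Z$ have rank $r$, let $S$ be a Gaussian sketch with $s\ge3$ columns, and let $\varphi$ be a test that does not depend on $S$.*

*(a) For every fixed $\theta$ and every $t>0$,*

$$
\Pr_S\left[P_\theta^S\varphi>P_\theta\varphi+\frac r{s-2}+t\right]\le\exp(-2st^2).
$$

*(b) Fix $\theta_0,\theta_1$ and $\epsilon,\delta\in(0,1)$, and suppose that (1) holds. With probability at least $1-\delta$, the type I and type II errors of $\varphi$ in the sketched model each exceed their original values by at most $\epsilon$. In particular, with probability at least $1-\delta$,*

$$
\operatorname{err}_S(\varphi_S^*)\le\operatorname{err}(\varphi^*)+\epsilon.
$$

*Proof.* (a) Let the columns of $V\in\mathbb R^{m\times r}$ be an orthonormal basis of the row space of $Z$. Then $Z=ZVV^\top$, and $G=\sqrt s\,V^\top S$ is an $r\times s$ matrix of independent standard Gaussians. With $g$ and $T$ as in Lemma 1, define two functions from $\mathbb R^r$ to $[0,1]$:

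$$
h(x)=\mathbb E_e\,\varphi\big(X\beta+\sigma_gm^{-1/2}ZVx+e\big),\qquad f(x)=\mathbb E_T\,h(\sqrt Tx).
$$

By the definitions of the two models,

$$
P_\theta\varphi=\mathbb Eh(g),\qquad P_\theta^S\varphi=\mathbb E_v\,h(Gv),\quad\text{where }v\sim\mathcal N(0,I_s/s). \tag{2}
$$

Let $O$ be a uniformly random $s\times s$ orthogonal matrix, independent of $G$ and $T$, with columns $o_1,\dots,o_s$. Each $o_j$ is uniform on the unit sphere, so $\sqrt T\,o_j$ has the law of $v$. Hence

$$
P_\theta^S\varphi=\mathbb E_O\left[\frac1s\sum_{j=1}^sf(Go_j)\right].
$$

For every fixed $O$, the vectors $Go_1,\dots,Go_s$ are independent copies of $g$. Put $a=\mathbb Ef(g)$. Jensen's inequality and Hoeffding's lemma give

$$
\mathbb E_G\exp\big(\lambda(P_\theta^S\varphi-a)\big)
\le\mathbb E_O\,\mathbb E_G\exp\left(\frac\lambda s\sum_{j=1}^s\big(f(Go_j)-a\big)\right)
\le\exp\left(\frac{\lambda^2}{8s}\right).
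$$

Markov's inequality with $\lambda=4st$ yields $\Pr[P_\theta^S\varphi>a+t]\le\exp(-2st^2)$. Finally, Lemma 1 gives $a=\mathbb Eh(\sqrt Tg)\le P_\theta\varphi+r/(s-2)$.

(b) Apply (a) with $t=\epsilon/2$ to $(\theta_0,\varphi)$ and to $(\theta_1,1-\varphi)$. By (1), $r/(s-2)\le\epsilon/2$, and each application fails with probability at most $\delta/2$. For the last assertion, take $\varphi=\varphi^*$ and use $\operatorname{err}_S(\varphi_S^*)\le\operatorname{err}_S(\varphi^*)$. ∎

The theorem also covers testing at a prescribed level. Suppose that $\varphi$ has level $\alpha\le1-\epsilon$. On the event in (b), it has level $\alpha+\epsilon$ in the sketched model. The most powerful test of that level in the sketched model therefore has power at least $P_{\theta_1}\varphi-\epsilon$.

### 2 Tightness

**Theorem 2.** *Suppose that $ZZ^\top=mI_n$. Given $s\ge1$, put $\gamma=(ns)^{-1/4}$, $\theta_0=(0,1,1)$ and $\theta_1=(0,1+\gamma,1)$. Then, for every matrix $S\in\mathbb R^{m\times s}$,*

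$$
\operatorname{err}(\varphi^*)\le\frac12\exp\left(-\frac{\sqrt{n/s}}{100}\right),\qquad
\operatorname{err}_S(\varphi_S^*)\ge\frac12-\frac14\Big(\frac sn\Big)^{1/4}.
$$

*If $s=o(n)$, the first error tends to $0$ and the second to $1/2$.*

*Proof.* For densities $p,q$, put $\rho=\int\sqrt{pq}$ and $w=\int\min(p,q)$. Clearly $w\le\rho$, and Cauchy–Schwarz gives $\rho^2\le\int\min(p,q)\int\max(p,q)=w(2-w)$. So the optimal error $w/2$ satisfies Le Cam's bounds

$$
\tfrac12\big(1-\sqrt{1-\rho^2}\big)\le w/2\le\rho/2.
$$

For $\mathcal N(0,aI_k)$ and $\mathcal N(0,bI_k)$, a Gaussian integral gives

$$
\rho=\left(1-\Big(\frac{b-a}{b+a}\Big)^2\right)^{k/4}.
$$

The original problem has $(k,a,b)=(n,2,2+\gamma)$. Since $\gamma\le1$, we get $\rho\le\exp(-n\gamma^2/100)$, which proves the first bound.

In the sketched model, $y=m^{-1/2}ZSv+e$, where $v$ has law $\mathcal N(0,I_s)$ or $\mathcal N(0,(1+\gamma)I_s)$. The law of $e$ is the same under both hypotheses, so an observer of $v$ can simulate any test based on $y$. This observer's problem has $(k,a,b)=(s,1,1+\gamma)$, for which $\rho^2\ge(1-\gamma^2/4)^s\ge1-s\gamma^2/4$. The error is therefore at least $1/2-\gamma\sqrt s/4$. ∎

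*Remark.* The second term of (1) is also needed. Take $n=1$, $K=X=1$, $\theta_0=(0,1,1)$ and $\theta_1=(2,1,1)$. For a Gaussian sketch, $K_S=T\sim\chi^2_s/s$. The two optimal errors are $\Phi(-1/\sqrt2)$ and $\Phi(-1/\sqrt{1+T})$, where $\Phi$ is the standard normal distribution function. For small $\epsilon$, the increase exceeds $\epsilon$ once $T-1$ exceeds a constant multiple of $\epsilon$. There are absolute constants $c,C>0$ with $\Pr[T\ge1+x]\ge c\exp(-Csx^2)$ for all $x>0$ (Zhang and Zhou 2020). Hence $s=\Omega(\epsilon^{-2}\log(1/\delta))$ is necessary for small $\epsilon$ and $\delta$. In that range, any sufficient dimension of the form $n\,F(\epsilon,\delta)$ that is valid for all $n$ is at least a constant multiple of (1).

### 3 Phenotypes from the original model

Sections 1 and 2 do not depend on this section. Here the phenotype has law $P_\theta$, so the relevant error of the sketched test is $\operatorname{err}(\varphi_S^*)$. Write $d_{\rm TV}(P,Q)=\sup_\varphi|P\varphi-Q\varphi|$ and $W=GG^\top/s$, with $G$ as above. We use three standard facts.

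- **(F1)** Pinsker's inequality (Tsybakov 2009), applied to positive definite covariances $A,B$, gives
$$4\,d_{\rm TV}\big(\mathcal N(0,A),\mathcal N(0,B)\big)^2\le\operatorname{tr}(B^{-1}A-I)-\log\det(B^{-1}A).$$
- **(F2)** If $s\ge r+2$, then $\mathbb EW^{-1}=\frac s{s-r-1}I_r$ (Muirhead 1982).
- **(F3)** If $t=(\sqrt r+\sqrt{2\log(2/\delta)})/\sqrt s<1$, then with probability at least $1-\delta$ all eigenvalues of $W$ lie in $[(1-t)^2,(1+t)^2]$ (Vershynin 2012, Corollary 5.35).

Both lower bounds use a *Gaussian design*: $Z$ has independent $\mathcal N(0,1)$ entries, $S$ is any random $m\times s$ matrix independent of $(Z,u,e)$, and errors are averaged over $Z$ and $S$. When $s<m$, we may condition on $S$ and rotate the marker coordinates so that $ZS$ depends only on the first $s$ columns of $Z$. This rotation preserves $y$ and the law of $(Z,u)$.

#### 3.1 Fixed effects

**Proposition 1.** *(a) Suppose that $\theta_0,\theta_1$ have the same variance components and that $(1-\eta)K\preceq K_S\preceq(1+\eta)K$, where $0\le\eta\le1/2$. Then*

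$$
\operatorname{err}(\varphi_S^*)\le\operatorname{err}(\varphi^*)+\eta^2/6.
$$

*For such hypotheses, a Gaussian sketch with $O((r+\log(2/\delta))/\epsilon)$ columns gives excess error at most $\epsilon$ with probability at least $1-\delta$.*

*(b) Take a Gaussian design with $m=n-1$ and $s\le n-2$. Let $X$ be the all-ones column, $\theta_0=(0,1,\gamma^4)$ and $\theta_1=(\gamma,1,\gamma^4)$. As $\gamma\downarrow0$, the optimal error given $(y,Z)$ tends to $0$, while the optimal error given $(y,S,ZS)$ tends to $1/2$.*

*Proof.* (a) Let $\Sigma,\Sigma_S$ be the original and sketched covariances, and put $d=X(\beta_1-\beta_0)$. If $d=0$, every test has error $1/2$. Otherwise, set

$$
M=\Sigma^{-1/2}\Sigma_S\Sigma^{-1/2},\qquad x=\Sigma^{-1/2}d,\qquad z=M^{-1}x.
$$

The test $\varphi_S^*$ uses the sign of $d^\top\Sigma_S^{-1}(y-X(\beta_0+\beta_1)/2)$. Under the original model, this statistic has mean $\pm z^\top x/2$ and variance $\|z\|^2$. Its error is thus $\Phi(-c\|x\|/2)$, where $c>0$ is the cosine of the angle between $x$ and $z$. The optimal error is $\Phi(-\|x\|/2)$.

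Since $\|z-x\|=\|(I-M)z\|\le\eta\|z\|$, we have $c^2\ge1-\eta^2$. Using $\Phi'(t)\le1/(4t)$ for $t>0$, the excess error is at most

$$
\tfrac14\log(1/c)\le-\tfrac18\log(1-\eta^2)\le\eta^2/6.
$$

Finally, $K_S=ZVWV^\top Z^\top/m$, so (F3) supplies $\eta=3t$ when $t\le1/6$.

(b) Given $Z$, choose a unit vector $w$ orthogonal to its columns. Almost surely $w^\top X\ne0$, and thresholding $w^\top y$ has error $\Phi(-|w^\top X|/(2\gamma))\to0$.

To an observer of the sketch, also reveal $u$, $e$ and the first $m-1$ columns of $Z$. The remaining observation has conditional law $\mathcal N(X\beta,u_m^2I_n/m)$. Its optimal error is $\Phi(-\gamma\sqrt{nm}/(2|u_m|))\to1/2$. Both limits survive averaging, by bounded convergence. ∎

#### 3.2 General hypotheses

**Proposition 2.** *(a) For any $\theta_0,\theta_1$ and a Gaussian sketch with $s\ge r+2$,*

$$
\Pr_S\big[\operatorname{err}(\varphi_S^*)>\operatorname{err}(\varphi^*)+\epsilon\big]\le\frac{r(r+1)}{2\epsilon^2(s-r-1)}.
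$$

*(b) Let $n\to\infty$ with $1\le s=o(n^2)$. Take a Gaussian design with $m=\lceil n^{3/2}s^{1/4}\rceil$, and let $\theta_0=(0,0,2)$ and $\theta_1=(0,1,1)$. The optimal error given $(y,Z)$ tends to $0$, while the optimal error given $(y,S,ZS)$ tends to $1/2$.*

*Proof.* (a) Put $D=d_{\rm TV}(\mathcal N(0,W),\mathcal N(0,I_r))$. For each fixed $S$, (2) shows that $|\operatorname{err}(\varphi)-\operatorname{err}_S(\varphi)|\le D$ for every test. Hence $\operatorname{err}(\varphi_S^*)\le\operatorname{err}(\varphi^*)+2D$. Adding (F1) for the two orders of the covariances gives $8D^2\le\operatorname{tr}(W+W^{-1}-2I_r)$. By (F2), the right side has mean $r(r+1)/(s-r-1)$. Markov's inequality finishes the proof.

(b) The choice of $m$ gives $m=o(n^2)$, $n\sqrt s=o(m)$ and $s=o(m)$.

Given $Z$, use $U=\|Z^\top y\|^2/\|y\|^2$, a statistic of a kind familiar from signal detection in regression (Ingster et al. 2010). Under $\theta_0$, it has law $\chi_m^2$, so $U=m+o_P(n)$. Under $\theta_1$, rotate the markers so that $u$ points along the first axis. Then $y=(\|u\|/\sqrt m)z_1+e$, where $z_1$ is the first column of $Z$. By the law of large numbers, this column contributes $(z_1^\top y)^2/\|y\|^2=n/2+o_P(n)$ to $U$. The other columns are independent of $y$ and contribute a $\chi_{m-1}^2$ variable. The threshold $m+n/4$ therefore has error tending to zero.

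To an observer of the sketch, reveal the matrix $Y$ of the first $s$ columns of $Z$. Given $Y$, the phenotype has law $\mathcal N(0,2I_n)$ under $\theta_0$. Under $\theta_1$, it has the law of

$$
m^{-1/2}Yv+\sqrt{1-s/m}\,\sqrt T\,g+e,
$$

where $v,g,e$ are standard Gaussian vectors, $T\sim\chi^2_{m-s}/(m-s)$, and all four are independent. By Lemma 1, this law is within total variation distance $n/(m-s-2)=o(1)$ of $\mathcal N(0,2I_n+B)$, where $B=(YY^\top-sI_n)/m$.

For large $n$, the eigenvalues of $B/2$ are at least $-1/2$. Since $b-\log(1+b)\le b^2$ for $b\ge-1/2$, (F1) gives

$$
\mathbb E\,d_{\rm TV}\big(\mathcal N(0,2I_n+B),\mathcal N(0,2I_n)\big)^2
\le\frac{\mathbb E\|B\|_F^2}{16}=\frac{sn(n+1)}{16m^2}\longrightarrow0.
$$

The total variation distance between the two joint laws of $(Y,y)$ thus tends to zero, and the optimal error tends to $1/2$. ∎
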